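# On the Optimal Cost of Prompt Permutation for In-context Learning of Stable Gaussian Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) of a dynamical system relies on the order of the prompt. A recent analysis of positional encoding bounds the effect of displacing $k$ of $N$ prompt tokens by $O(k/N)$. We determine how far an accurate predictor can improve on this rate. Our setting is a stable, stationary first order linear system of fixed dimension $d$, driven by Gaussian noise of unknown covariance. The permutation is unknown but does not depend on the trajectory. For $k\le(1/2-\gamma)N$ with $\gamma>0$ fixed, we prove that the minimax prediction error has order
$$N^{-1/2}+k^{2/3}N^{-5/6}\qquad(d\ge2).$$
For time-reversible systems, including all scalar ones, the order is $N^{-1/2}+k^{1/2}N^{-3/4}$. The error therefore vanishes even when 49% of the tokens are displaced, whereas gradient descent on the square loss can retain a bias of order $k/N$. Once half of the tokens may be displaced, the minimax error stays bounded away from zero. The lower bounds apply to every architecture and positional encoding. The upper bounds are attained by a sufficiently wide Transformer with one-hot positional encoding.

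## 1 Introduction

Transformers can learn a task from examples in their prompt (Brown et al., 2020), and their answers can depend strongly on how the examples are arranged (Lu et al., 2021). For a time series some dependence is unavoidable, because the order carries information about the dynamics.

The paper *On the Effect of Positional Encoding for In-context Learning in Transformers*, cited below as [EPE], studies this dependence for the equation $x_{t+1}=Ax_t+b$. Under a condition on the weights, its Theorem 3.3 bounds the change in the output of a linear attention block by $O(k/N)$ when $k$ of $N$ tokens are permuted. Its Theorem 3.4 analyzes in-context gradient descent (GD) on the permuted prompt. The rate $k/N$ is also the benchmark in robust system identification. For $k$ arbitrarily corrupted states, Ruwanpathirana and Tyagi (2026) prove a corruption term $\tilde O(\sqrt{k/N})$ and propose $k/N$ as the correct one.

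None of these bounds vanishes when a fixed fraction of the prompt is displaced. We ask for the smallest error that any predictor can guarantee. We add Gaussian process noise to the equation, since a stable noiseless trajectory collapses to its fixed point. The following results hold for stable stationary systems of fixed dimension with unknown noise covariance, and for permutations independent of the trajectory.

- **The rate $k/N$ can be improved polynomially.** Least squares pays order $k/N$. For $k\le(1/2-\gamma)N$, another predictor has error $O(N^{-1/2}+k^{2/3}N^{-5/6})$ (section 3.2).
- **This improvement is optimal.** We prove a matching lower bound for every $d\ge2$, with no logarithmic gap (section 3.3).
- **The direction of time changes the exponent.** For reversible systems the optimal rate in the same range is $N^{-1/2}+k^{1/2}N^{-3/4}$. When $k$ is proportional to $N$, the general and reversible rates are $N^{-1/6}$ and $N^{-1/4}$.
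- **The critical fraction is exactly one half.** For $k\ge\lfloor N/2\rfloor$, no predictor is uniformly consistent.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms. Fix $d\ge1$, $\rho\in(0,1)$, $R\ge1$ and $\gamma\in(0,1/2)$. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on these four numbers. Throughout, $N$ exceeds a constant of the same kind.

### 2.1 Transformers and positional encoding

We use the architecture of [EPE]. A token $y_i$ enters as $h_i=(y_i;p_i;0)$, where $p_i\in\mathbb R^{N+1}$ is the one-hot positional encoding (PE) and $0$ is padding. A block applies linear attention and then a ReLU layer:
$$h_i\mapsto h_i+\frac1{N+1}\sum_{m}\sum_{j}\langle Q_mh_i,K_mh_j\rangle V_mh_j,\qquad h_i\mapsto h_i+W_2\,\mathrm{ReLU}(W_1h_i).$$
The prediction is read from designated coordinates of the last token.

### 2.2 First order difference equations with noise

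Let $(z_t)$ be the stationary solution of
$$z_{t+1}=Bz_t+(I-BB^\top)^{1/2}g_t,\qquad g_t\overset{\text{iid}}{\sim}\mathcal N(0,I_d),$$
and put $x_t=\mu+\Sigma^{1/2}z_t$. Then
$$x_{t+1}=Ax_t+b+\text{noise},\qquad A=\Sigma^{1/2}B\Sigma^{-1/2},\quad b=(I-A)\mu .$$
Every stationary first order Gaussian autoregression with nondegenerate noise has this form with $\|B\|<1$.

**Definition 2.1.** The class $\Theta$ consists of all $(B,\mu,\Sigma)$ with $\|B\|\le\rho$, $\|\mu\|\le R$ and $R^{-1}I\preceq\Sigma\preceq RI$. The subclass $\Theta_{\rm rev}$ of time-reversible systems is given by $B=B^\top$.

For $l\ge1$, write $B_l=B^l$ and $B_{-l}=(B^\top)^l$. Then $\mathbb E z_{t+l}z_t^\top=B_l$ for all $l\neq0$.

### 2.3 In-context learning from a permuted prompt

Let $\mathcal S_{N,k}$ be the set of permutations of $[N]$ that move at most $k$ indices. The prompt $y$ consists of $y_i=x_{\pi(i)}$ for $i\le N$ and the query $y_{N+1}=x_{N+1}$.

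**Definition 2.2.** The minimax error over a class $\mathcal C$ is
$$\mathcal R(N,k;\mathcal C)=\inf_f\ \sup_{\theta\in\mathcal C,\ \pi\in\mathcal S_{N,k}}\mathbb E_\theta\|f(y)-(Ax_{N+1}+b)\|.$$
The infimum is over all measurable predictors. They may depend on $N$, $k$ and $\mathcal C$.

## 3 Main Results

### 3.1 High level approach

This subsection is informal. Two nearby tokens of the prompt were generated at some unknown time lag $l$. Hermite polynomials of such pairs estimate the moments
$$M_j(u,v)=\sum_{l\ne0}w_l\,(u^\top B_lv)^j,\tag{1}$$
where $w_l$ is the frequency of lag $l$. Least squares uses only $M_1$, so it confuses broken pairs with weaker dynamics. Higher moments separate the two.

Let $\varepsilon\asymp k/N$. For a small scalar coefficient $\alpha$, the leading moments are $w_1\alpha$ and $w_1\alpha^2$. A change of size $\varepsilon\alpha$ in $\alpha$ can be hidden from the first moment. It then moves the second by $\varepsilon\alpha^2$. Setting this equal to $N^{-1/2}$ gives the error $\varepsilon^{1/2}N^{-1/4}$.

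Now let $B=\alpha J$, where $J$ is a quarter turn of the plane. A pair written backwards has coefficient $-B$. The first two moments are proportional to $(w_1-w_{-1})\alpha$ and $(w_1+w_{-1})\alpha^2$, and both can be matched. The equation becomes $\varepsilon\alpha^3=N^{-1/2}$, and the error is $\varepsilon^{2/3}N^{-1/6}$.

The upper bound must control infinitely many unknown weights $w_l$ and distinguish $B$ from $B^\top$. The lower bound must hide the change from the whole prompt, using actual permutations.

### 3.2 Improving on the rate $k/N$

In dimension one, the in-context GD of [EPE] converges, for a suitable step size, to
$$\hat a=\sum_{i\le N}y_iy_{i+1}\Big/\sum_{i\le N}y_i^2 .$$

**Proposition 3.1.** *Let $d=1$, let $k\le N/2$ be even, and let $\pi$ exchange $4j-2$ and $4j-1$ for $1\le j\le k/2$.*

1. *For $(B,\mu,\Sigma)=(\rho,0,1)$, the predictor $\hat ax_{N+1}$ has expected error at least $ck/N-CN^{-1/2}$.*
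2. *For the noiseless system $x_{t+1}=-x_t$ with $x_1\neq0$, one has $\hat a=-1+2k/N$.*

**Remark 3.1.** The errors caused by different swaps add coherently. In particular, the permutation term $\sqrt k\,d/N$ in the proof of Theorem 3.4 of [EPE] cannot hold for GD run to convergence.

> **Theorem 3.1.** *For $0\le k\le(1/2-\gamma)N$,*
> $$\mathcal R(N,k;\Theta)\lesssim \frac1{\sqrt N}+\frac{k^{2/3}}{N^{5/6}},\qquad \mathcal R(N,k;\Theta_{\rm rev})\lesssim \frac1{\sqrt N}+\frac{k^{1/2}}{N^{3/4}}.$$
> *Each bound is attained by a sufficiently wide one-block Transformer with one-hot PE and $N+1$ heads.*

The predictor fits the moments (1) and does not attempt to recover $\pi$. A combinatorial inequality (Lemma B.1) shows that, after averaging over a bounded window, forward pairs outweigh backward pairs. The proof is in Appendix B.

**Remark 3.2.** The statement about Transformers concerns representability. We give no bound on the width and make no claim about training.

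### 3.3 Limits of the improvement

> **Theorem 3.2.** *For $0\le k\le N$,*
> $$\mathcal R(N,k;\Theta)\gtrsim \frac1{\sqrt N}+\frac{k^{2/3}}{N^{5/6}}\quad(d\ge2),\qquad \mathcal R(N,k;\Theta_{\rm rev})\gtrsim \frac1{\sqrt N}+\frac{k^{1/2}}{N^{3/4}}\quad(d\ge1).$$
> *Both bounds hold even if $\mu=0$ and $\Sigma=I$ are known.*

For the first bound we use five local patterns of displaced tokens. Their frequencies are tuned so that two different systems have the same conditional densities through second order in $\alpha$.

> **Theorem 3.3.** *For $k\ge\lfloor N/2\rfloor$ and every $d\ge1$, we have $\mathcal R(N,k;\Theta)\ge\mathcal R(N,k;\Theta_{\rm rev})\ge c$.*

Both proofs are in Appendix C.

These theorems also describe the order sensitivity studied in [EPE]. A constant predictor has zero sensitivity, so sensitivity must be considered together with accuracy. With $x$ the unpermuted prompt, define
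$$\mathrm{Err}(f)=\sup_\theta\mathbb E\|f(x)-Ax_{N+1}-b\|,\qquad \mathrm{Sens}_k(f)=\sup_{\theta,\ \pi\in\mathcal S_{N,k}}\mathbb E\|f(y)-f(x)\|.$$

> **Corollary 3.1.** *Let $k\le(1/2-\gamma)N$. The infimum of $\mathrm{Err}(f)+\mathrm{Sens}_k(f)$ has order $N^{-1/2}+k^{2/3}N^{-5/6}$ on $\Theta$ when $d\ge2$, and order $N^{-1/2}+k^{1/2}N^{-3/4}$ on $\Theta_{\rm rev}$. This holds whether $f$ ranges over all predictors or over Transformers with one-hot PE.*

## 4 Conclusion

For the Gaussian systems of Definition 2.1, displacing $O(\sqrt N)$ tokens costs only a constant factor. From there up to $(1/2-\gamma)N$ tokens, the optimal error has order $k^{2/3}N^{-5/6}$ for $d\ge2$, and $k^{1/2}N^{-3/4}$ under reversibility. At $N/2$, uniformly consistent prediction becomes impossible.

We have not determined the dependence on $d$ or the behavior when $k/N$ tends to $1/2$ from below. The rates may also change if the noise covariance is known or the permutation is chosen after seeing the trajectory.

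## A Related Work

**In-context learning.** Guo et al. (2023) construct Transformers that learn dynamical systems by in-context GD. [EPE] applies this construction to permuted prompts and is the source of our question. It gives no lower bound on the effect of a permutation.

**Corrupted and unordered trajectories.** Ruwanpathirana and Tyagi (2026) allow arbitrary values at $k$ obliviously chosen times, with identity noise covariance. Their corruptions are more general than permutations, and our upper bound does not apply to them. Huang and Schneider (2009) fit linear dynamics to unordered samples from many trajectories. Araya and Tyagi (2025) recover the order of a trajectory from a correlated copy. Mixtures of powers of a transition operator, as in (1), occur in Barsotti et al. (2014) for finite chains observed at random increasing times.

**Permuted regression.** Slawski and Ben-David (2017) treat mismatched regression pairs as outliers, and Slawski et al. (2019) treat them as a second mixture component. We borrow the mixture viewpoint. In a trajectory, mismatched pairs may remain correlated or run backwards, and the latter possibility produces the exponent $2/3$. Consistency under a constant fraction of structured contamination is known in other models, at logarithmic rates in Diakonikolas et al. (2026).

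**Mixtures.** The exponents $1/4$ and $1/6$ are familiar from moment matching in finite mixtures (Chen, 1995; Heinrich and Kahn, 2018). Gadat et al. (2020) study the confounding of a weight with a location. Our use of Hermite moments and polynomials that vanish at unwanted atoms follows the method of Wu and Yang (2020). Lemma C.1 rests on an inequality of Han and Niles-Weed (2024).

## B Proofs for Section 3.2

### B.1 Useful lemmas

**Lemma B.1 (Direction of time).** *Let $\sigma\in\mathcal S_{N,k}$, $k<N$, $H\ge1$, and $\chi(h)=\operatorname{sign}(h)(1-|h|/H)_+$. Then*
$$\sum_{t=1}^{N-1}\chi(\sigma(t+1)-\sigma(t))\ge N-2k-1-N/H .$$

*Proof.* Consider consecutive fixed points $s<s+m$ of $\sigma$. The $m$ increments between them sum to $m$. Hence one of them, $h^*$, is positive, and $h^*\le m+\sum_{h<0}|h|$, where the sum runs over the negative increments.

The function $\psi(t)=\min(1,t/H)$ is nondecreasing and subadditive on $[0,\infty)$. So $\psi(h^*)\le m/H+\sum_{h<0}\psi(|h|)$. The $m$ increments therefore contribute at least
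$$1-\psi(h^*)-\sum_{h<0}\bigl(1-\psi(|h|)\bigr)\ge 2-m-m/H .$$
There are at least $N-k-1$ such stretches, and each increment outside them contributes at least $-1$. The total is at least $2(N-k-1)-(N-1)(1+1/H)$. ∎

Take $H=2$ if $k\le N/8$, and $H=\lceil1/\gamma\rceil$ otherwise. For $1\le i<i'\le N$, put $\beta_{ii'}=(1-(i'-i)/H)_+/Z$, where $Z$ makes the weights sum to one. Thus $(N-1)/2\le Z\le NH$. Define
$$w_l=\sum_{i<i'}\beta_{ii'}\mathbf 1\{\pi(i')-\pi(i)=l\}.$$

For $\sigma=\pi^{-1}$, the sum in Lemma B.1 equals $Z(w_1-w_{-1})$. When $H=2$, only adjacent pairs have weight, and at most $2k$ of them contain a moved token. Consequently $w$ belongs to the set $\mathcal W$ of probability vectors on $\mathbb Z\setminus\{0\}$ satisfying
$$w_1-w_{-1}\ge c_*:=\gamma^2/4,\qquad 1-w_1\le\varepsilon:=\min(1,8k/N).$$

Let $M(B,w)$ be the family of moments (1), and define
$$D(M,M')=\sup_{j\ge1}\ e^{-j^{3/2}}\sup_{\|u\|=\|v\|=1}|M_j(u,v)-M_j'(u,v)|.$$

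Let $\hat\mu$ be the projection of $N^{-1}\sum_{i\le N}y_i$ onto $\{\|\mu\|\le R\}$. Let $\hat\Sigma$ be the Frobenius projection of $N^{-1}\sum_{i\le N}y_iy_i^\top-\hat\mu\hat\mu^\top$ onto $\{R^{-1}I\preceq\Sigma\preceq RI\}$. With $\hat z_i=\hat\Sigma^{-1/2}(y_i-\hat\mu)$ and the orthonormal Hermite polynomials $\mathsf h_j$, set
$$\hat M_j(u,v)=\sum_{i<i'}\beta_{ii'}\,\mathsf h_j(u^\top\hat z_{i'})\,\mathsf h_j(v^\top\hat z_i).$$

**Lemma B.2 (Moment estimation).** *We have*
$$\mathbb E\bigl[D(\hat M,M(B,w))^2+\|\hat\mu-\mu\|^2+\|\hat\Sigma-\Sigma\|^2\bigr]\le C/N.$$

*Proof.* Write $C_j$ for any quantity bounded by $(Cj)^{Cj}$. The Gaussian vector $(y_1,\dots,y_N)$ has covariance of norm at most $R(1+\rho)/(1-\rho)$. The Gaussian Poincaré inequality therefore gives $\operatorname{Var}F\le C\,\mathbb E\|\nabla F\|^2$ for polynomials $F$. This proves the bounds for $\hat\mu$ and $\hat\Sigma$.

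For a monomial $P$ of degree at most $2j$, let $T_P=\sum\beta_{ii'}P(y_i,y_{i'})$. Each token occurs in at most $2H$ nonzero terms, each of weight at most $C/N$. Hence $\operatorname{Var}T_P\le C_j/N$ and $|\mathbb ET_P|\le C_j$.

Expand $\hat M_j=\sum_Pc_P(u,v,\hat\mu,\hat\Sigma)T_P$. Jointly normal standard variables $X,Y$ satisfy $\mathbb E\,\mathsf h_j(X)\mathsf h_j(Y)=(\mathbb EXY)^j$. It follows that $M_j=\sum_Pc_P(u,v,\mu,\Sigma)\,\mathbb ET_P$.

The number of monomials, the coefficients, and their Lipschitz constants in $(\mu,\Sigma)$ are at most $C_j$, uniformly over unit $u,v$. So $\mathbb E\sup_{u,v}|\hat M_j-M_j|^2\le C_j/N$. Multiply by $e^{-2j^{3/2}}$ and sum over $j$. ∎

**Lemma B.3 (Stability).** *Let $\|B\|,\|B'\|\le\rho$ and $w,w'\in\mathcal W$. Suppose $D(M(B,w),M(B',w'))\le\delta$ with $\delta>0$. Write $B=S+K$ and $B'=S'+K'$ for the decompositions into symmetric and antisymmetric parts. Then*
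$$\|S-S'\|\lesssim\delta+\varepsilon^{1/2}\delta^{1/2},\qquad \|K-K'\|\lesssim\delta+\varepsilon^{2/3}\delta^{1/3}.$$

*Proof.* Assume $\alpha:=\|B\|\ge\|B'\|$, and put $\kappa=\max(\|K\|,\|K'\|)\le\alpha$. Call the matrices $B_l,B_l'$ with $|l|\ge2$ *far atoms*. Their total weight is at most $2\varepsilon$, and their norms are at most $\alpha^{|l|}$. Since $|l|\rho^{|l|-2}\le C$, telescoping gives, for $|l|\ge2$,
$$\|B_l-S^{|l|}\|+\|B_l'-S'^{|l|}\|\lesssim\alpha\kappa,\qquad \|S^{|l|}-S'^{|l|}\|\lesssim\alpha\|S-S'\|.\tag{2}$$

**1. Two facts about polynomials.** For a function $F$ of a matrix, let
$$\nu(F)=\sum_lw_lF(B_l)-\sum_lw_l'F(B_l').$$
Given $\|u\|,\|v\|\le1$, write $\zeta(X)=u^\top Xv$. Suppose $F$ is a polynomial of degree at most $n$ in $(\zeta(X),u^\top Xu)$, of degree at most one in the second variable. If $\|F\|_1$ is the sum of the absolute values of its coefficients, then
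$$|\nu(F)|\le\Gamma_n\|F\|_1\delta,\qquad\Gamma_n=2^ne^{n^{3/2}}.\tag{3}$$

For powers of $\zeta$, this follows from the hypothesis by homogeneity. For the other monomials, the polynomial $t\mapsto\nu((u^\top X(v+tu))^j)$ is bounded by $\Gamma_j\delta$ on $[-1,1]$. Its derivative at zero equals $j\,\nu((u^\top Xu)\zeta^{j-1})$. Bernstein's inequality bounds this derivative by $j\Gamma_j\delta$.

Next, for a polynomial $P(u,v)$, let $\|P\|_\infty$ be its supremum norm on $\{\|u\|,\|v\|\le1\}$. Let $\Omega$ be a fixed nonempty open subset of this domain.

> $(\ast)$ Given at most three polynomials of bounded degree, some point of $\Omega$ satisfies $|P_i|\ge c\|P_i\|_\infty$ for all $i$.

Indeed, $\sup_\Omega|P_1P_2P_3|$ is positive and continuous on the compact set where all three norms equal one. The constant is unchanged by orthogonal changes of the variables $u$ and $v$.

**2. Reductions.** The first moment gives $\|\sum w_lB_l-\sum w_l'B_l'\|\le e\delta$. By (2),
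$$\|S-S'\|\lesssim\delta+\varepsilon\alpha,\qquad\|K-K'\|\lesssim\delta+\varepsilon\kappa.\tag{4}$$
This settles the lemma unless $\delta/\varepsilon$ is below a small constant.

Put $\tau=(\delta/\varepsilon)^{1/2}$ when proving the first claim, and $\tau=(\delta/\varepsilon)^{1/3}$ when proving the second. In both cases $\tau$ is small, and the target bound is $Cr$ with $r=\varepsilon\tau$. By (4) we may assume $\alpha>\tau$. Let $\eta=10^{-3}$ and distinguish two cases.

*Case I: $\alpha\le\tau^\eta$.* Choose the integer $m$ with $\alpha^{m+1}\le\tau<\alpha^m$, so that $1\le m<1/\eta$. Put
$$P(u,v)=w_1\zeta(B)^m+w_{-1}\zeta(B^\top)^m .$$
Evaluating at top singular vectors of $B$ gives $\|P\|_\infty\ge c_*\alpha^m$.

*Case II: $\alpha>\tau^\eta$.* Take unit vectors with $u_0^\top Bv_0=\alpha$. Let $\Omega$ consist of the pairs with $\|u\|,\|v\|<1$ and $\|u-u_0\|,\|v-v_0\|<(1-\rho)/4$. On $\Omega$, every far atom $X$ satisfies $\zeta(B)-\zeta(X)\ge(1-\rho)\alpha/2$. Define
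$$L=1+\left\lceil\sqrt{\frac{\log\tau}{\log\alpha}}\right\rceil,\qquad q(t)=\prod_{2\le|l|\le L}\left[\frac{(t-\zeta(B_l))(t-\zeta(B_l'))}{(\zeta(B)-\zeta(B_l))(\zeta(B)-\zeta(B_l'))}\right]^2 .$$
Then $q\ge0$, $q(\zeta(B))=1$ and $\deg q=8(L-1)$. Also $L\le3\sqrt{\log\tau/\log\alpha}\lesssim\sqrt{\log(1/\tau)}$.

The function $q\circ\zeta$ vanishes at far atoms of lag at most $L$ in absolute value. At any other far atom, each linear ratio indexed by $l$ is at most $C\alpha^{|l|-1}$ in absolute value. There,
$$q\circ\zeta\le C^{L}\alpha^{4L(L-1)}\le C^L\tau^4\lesssim\tau^3.$$
Moreover $\|q\|_1\le(C/\alpha)^{8L}$ and $\alpha^{-8L}\le\tau^{-24\sqrt\eta}\le\tau^{-0.8}$, while $C^L\Gamma_{8L}\le\exp(C\log^{3/4}(1/\tau))$. Thus $\Gamma_{8L}\|q\|_1\lesssim1/\tau$.

Let $F=G\cdot(q\circ\zeta)$, where $G$ is a polynomial of the type in (3), of degree at most two and with bounded coefficients. The preceding estimates give
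$$\Bigl|\sum_{l=\pm1}\bigl(w_lF(B_l)-w_l'F(B_l')\bigr)\Bigr|\lesssim\delta/\tau+\varepsilon\tau^3 .\tag{5}$$
We will write $Q=w_1+w_{-1}q(\zeta(B^\top))$, so $Q\ge c_*$.

**3. The symmetric part.** Here $\delta=\varepsilon\tau^2$. Let $G(X)=u^\top(X-S')u$. It vanishes at $B'$ and $B'^\top$, and equals $u^\top(S-S')u$ at $B$ and $B^\top$.

In Case I, apply (3) to $G\zeta^m$, which is at most $2\alpha^{2m+1}$ in absolute value at far atoms. This gives
$$|u^\top(S-S')u|\,|P(u,v)|\lesssim\delta+\varepsilon\alpha^{2m+1}.$$
By $(\ast)$, $\|S-S'\|\lesssim\delta\alpha^{-m}+\varepsilon\alpha^{m+1}\lesssim r$.

In Case II, (5) gives $Q\,|u^\top(S-S')u|\lesssim r$ on $\Omega$, and $(\ast)$ gives the same conclusion. This proves the first claim.

**4. The antisymmetric part up to sign.** From now on $\delta=\varepsilon\tau^3$, and the two cases refer to this $\tau$. By (4) we may assume $\kappa>\tau$. The first claim gives $\|S-S'\|\lesssim r\le\kappa$. Put $s=\zeta(S)$, $a=\zeta(K)$ and $a'=\zeta(K')$. We show that
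$$\|K-K'\|\,\|K+K'\|\lesssim\kappa r.\tag{6}$$

In Case I, work in an orthonormal eigenbasis of $S$ and restrict $u,v$ to have positive coordinates. Set $\tilde u_i=\sqrt{u_iv_i}$ and $\tilde\zeta(X)=\tilde u^\top X\tilde u$. Then $\|\tilde u\|\le1$, and $\tilde\zeta$ agrees with $\zeta$ on all powers of $S$. With $g(t)=(t-s)^2t^m$, define
$$F(X)=g(\zeta(X))-g(\tilde\zeta(X))-a'^2\zeta(X)^m .$$
By (3), $|\nu(F)|\lesssim\delta$. There are three contributions to $\nu(F)$.

- The atoms $B$ and $B^\top$ contribute exactly $(a^2-a'^2)P(u,v)$.
- At $B'$ and $B'^\top$ we have $\zeta-s=\pm a'+O(r)$ and $\tilde\zeta-s=O(r)$. So $|F|\lesssim\kappa r\alpha^m$.
- At far atoms, (2) gives $|\zeta-\tilde\zeta|\lesssim\alpha\kappa$. Since $|g'|\lesssim\alpha^{2m}$ on $[-\alpha^2,\alpha^2]$, we get $|F|\lesssim\kappa\alpha^{2m+1}$.

Apply $(\ast)$ to $a-a'$, $a+a'$ and $P$. The left side of (6) is then at most
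$$C\bigl(\delta\alpha^{-m}+\kappa r+\varepsilon\kappa\alpha^{m+1}\bigr)\lesssim\kappa r.$$

In Case II, take $G(X)=(\zeta(X)-\zeta(S'))^2-a'^2$. It vanishes at $B'$ and $B'^\top$, and equals $a^2-a'^2+O(\kappa r)$ at $B$ and $B^\top$. The right side of (5) is $O(\kappa r)$. Since $q\ge0$, we obtain $Q|a^2-a'^2|\lesssim(Q+1)\kappa r$. Now (6) follows from $(\ast)$.

**5. The sign.** One factor in (6) is at least $\kappa$, so the other is $O(r)$. It remains to treat the case $\|K+K'\|\lesssim r$, where it suffices to prove $\kappa\lesssim r$.

In Case I, the antisymmetric part of the first moment gives
$$\|(w_1-w_{-1})K-(w_1'-w_{-1}')K'\|\lesssim\delta+\alpha\kappa.$$
The left side is at least $2c_*\kappa-Cr$. Since $\alpha\le\tau^\eta$ and $\tau$ is small, the term $\alpha\kappa$ can be absorbed. Hence $\kappa\lesssim r$.

In Case II, let $f(t)=(t-s)q(t)$ and $F(X)=f(\zeta(X))-f(\zeta(X^\top))$. The bound (5) holds for this $F$ too, because $\zeta(X^\top)=v^\top Xu$ and transposition permutes the far atoms. Thus
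$$|(w_1-w_{-1})F(B)-(w_1'-w_{-1}')F(B')|\lesssim r .$$
Here
$$F(B)=a\bigl(1+q(\zeta(B^\top))\bigr),$$
$$F(B')=(-a+O(r))\,q(\zeta(B'))+(-a+O(r))\,q(\zeta(B'^\top)).$$
If $|a|$ exceeds a large multiple of $r$, then $aF(B')\le0$, and so $c_*|a|\lesssim r$. In either event $|a|\lesssim r$ on $\Omega$. By $(\ast)$, $\|K\|\lesssim r$, and hence $\kappa\lesssim r$. ∎

### B.2 Proofs for main results

*Proof of Proposition 3.1.* Each swap produces the consecutive lags $2,-1,2$. So exactly $k$ of the $N$ adjacent pairs have lag $2$, and the rest have lag $\pm1$. This gives part 2.

In part 1, divide the numerator and denominator of $\hat a$ by $N$. Their means are $\rho-\rho(1-\rho)k/N$ and $1$, and their variances are $O(1/N)$ as in Lemma B.2. With probability at least $3/4$, therefore, $|\hat a-\rho|\ge\rho(1-\rho)k/N-CN^{-1/2}$. Also $|x_{N+1}|\ge c$ with probability at least $3/4$. Both events hold with probability at least $1/2$. ∎

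*Proof of Theorem 3.1.* Choose $(\hat B,\hat w)$ to minimize $D(\hat M,M(\cdot,\cdot))$, up to $1/N$, over $\|\hat B\|\le\rho$ and $\hat w\in\mathcal W$. For $\Theta_{\rm rev}$, require $\hat B$ to be symmetric. Taking the first suitable element of a countable dense set makes the choice measurable.

Lemma B.3 applies with $\delta=2D(\hat M,M(B,w))+1/N$, and Lemma B.2 gives $\mathbb E\delta^2\lesssim1/N$. By Jensen's inequality,
$$(\mathbb E\|\hat B-B\|^2)^{1/2}\lesssim N^{-1/2}+\begin{cases}\varepsilon^{2/3}N^{-1/6}&\text{on }\Theta,\\ \varepsilon^{1/2}N^{-1/4}&\text{on }\Theta_{\rm rev}.\end{cases}$$
The predictor $f(y)=\hat\mu+\hat\Sigma^{1/2}\hat B\hat\Sigma^{-1/2}(x_{N+1}-\hat\mu)$ has error at most
$$C(1+\|x_{N+1}\|)\bigl(\|\hat B-B\|+\|\hat\mu-\mu\|+\|\hat\Sigma-\Sigma\|\bigr).$$
The Cauchy–Schwarz inequality and $\varepsilon\le8k/N$ give both rates.

For the Transformer, use the one-hot PE to give head $m$ the score $(N+1)\mathbf 1\{j=m\}$. Let its value map copy $y_m$ to a separate part of the padding. The last token then holds the whole prompt and a constant coordinate. The ReLU layer can therefore compute any one-hidden-layer ReLU network of the prompt.

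One-hidden-layer networks with a bounded nonconstant activation are dense in $L^1$ of every finite measure (Hornik, 1991). A clipped ramp is a difference of two ReLUs, so the same holds for ReLU networks. For fixed $N$, all prompt laws are bounded by a constant multiple of one Gaussian measure, and $f$ has linear growth. Approximating $f$ in $L^1$ of that measure changes the worst-case error by arbitrarily little. ∎

## C Proofs for Section 3.3

We use stationary systems of the form
$$x_{t+1}=\alpha Ux_t+\sqrt{1-\alpha^2}\,g_t,\qquad0\le\alpha\le\alpha_0,\tag{7}$$
where $\alpha_0\le\rho$ is a small constant. Either $U=\pm1$, or $U=J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. In higher dimensions we append independent white noise coordinates, which does not change any total variation (TV) distance below.

We use Le Cam's two-point argument in the following form. Consider two systems, each with a random permutation in $\mathcal S_{N,k}$ independent of its trajectory. Suppose that their prompt laws satisfy $\mathrm{TV}(P,P')\le1/2$. The two errors of any predictor sum to at least
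$$\int\|(A-A')x_{N+1}\|\,d(P\wedge P')\ge c\|A-A'\|.\tag{8}$$
The inequality holds because the integrand is at least $4c\|A-A'\|$ with $P$-probability at least $3/4$.

### C.1 Useful lemmas

We use the following inequality of Han and Niles-Weed (2024, Section 1.2). Let $P_1,\dots,P_n$ be probability measures with average $\bar P$. Let $\mathbb P$ be the law of independent samples from them, listed in uniformly random order. Let $1=\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of the matrix $(n^{-1}\int dP_i\,dP_j/d\bar P)_{i,j}$. If $\lambda_i<1$ for $i\ge2$, then
$$1+\chi^2(\mathbb P\,\|\,\bar P^{\otimes n})\le\prod_{i\ge2}(1-\lambda_i)^{-1}.$$
Put $T=\sum_{i\ge2}\lambda_i=n^{-1}\sum_i\chi^2(P_i\|\bar P)$. For $T<1$ the product is at most $1/(1-T)$. Hence, for every value of $T$,
$$\mathrm{TV}(\mathbb P,\bar P^{\otimes n})\le2\sqrt T.\tag{9}$$

**Lemma C.1 (Shuffling and resampling).** *Let $I_1<\dots<I_n$ be disjoint, pairwise nonadjacent intervals in $\{2,\dots,N\}$, all of length one or all of length two. Starting from $(x_1,\dots,x_{N+1})$ in (7), either permute the blocks $x_{I_j}$ uniformly, or replace them by fresh independent stationary blocks. The two resulting laws are within $C\alpha$ in TV.*

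*Proof.* Condition on the states outside the intervals. By the Markov property, the blocks are independent with laws $P_j=\mathcal N(\Gamma W_j,\Lambda)$. Here $W_j$ lists the two neighbors of $I_j$, $\|\Gamma\|\le C\alpha$ and $\Lambda\succeq I/2$. Let $P_0=\mathbb EP_j$ be the stationary law of a block.

We have $\chi^2(P_i\|P_j)=\exp\|\Lambda^{-1/2}\Gamma(W_i-W_j)\|^2-1$, which has expectation $O(\alpha^2)$. The same holds if $W_j$ is replaced by an independent copy. By convexity,
$$\mathbb ET\lesssim\alpha^2,\qquad\mathbb E\chi^2(P_j\|P_0)\lesssim\alpha^2.$$
By (9), the shuffled blocks are within expected distance $C\alpha$ of $\bar P^{\otimes n}$.

Put $\phi(W_j,v)=\frac{dP_j}{dP_0}(v)-1$, which has mean zero for each $v$. Pinsker's inequality gives
$$2\,\mathrm{TV}(\bar P^{\otimes n},P_0^{\otimes n})^2\le n\chi^2(\bar P\|P_0)=\frac1n\int\Bigl(\sum_j\phi(W_j,v)\Bigr)^2dP_0(v).$$
By the Hermite expansion, the transition operator of (7) contracts mean-zero functions in $L^2$ by the factor $\alpha$. For $i\ne j$, functions of $W_i$ and $W_j$ thus have correlation at most $\alpha^{|i-j|-1}$. The right side therefore has expectation $O(\alpha^2)$. ∎

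**The marked sequence.** Edge $i$ joins positions $i-1$ and $i$. Consider the five words
$$(0,0,0),\quad(0,1,0),\quad(0,-1,0),\quad(0,0,1,0),\quad(0,0,0,0).$$
Independently at each $t\in\mathbb Z$, place a *mark* carrying one of these words, with respective probabilities $\mathbf p=(p_1,\dots,p_5)$. With the remaining probability, place no mark. When $U=1$ we use only the first word.

A mark at $t$ with a word of length $\ell+1$ *covers* positions $t,\dots,t+\ell-1$ and writes its word on edges $t,\dots,t+\ell$. Let $\xi_i$ be the letter written on edge $i$ by the rightmost mark that writes there. Put $\xi_i=1$ if there is no such mark.

An edge with exactly one covered endpoint has $\xi_i=0$. A later overlapping mark overwrites all the rest of an earlier word, so every surviving nonzero letter is preceded by a zero. The zero edges therefore cut the covered positions into *pieces* of length one or two.

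Define the *ideal sequence* by keeping $y_i=x_i$ at uncovered positions and filling each piece with a fresh stationary block. Write the block backwards if its internal edge has $\xi_i=-1$. Since $J^\top=-J$, at covered positions this is equivalent to
$$y_i=\alpha\xi_iUy_{i-1}+\sqrt{1-\alpha^2\xi_i^2}\,g_i',$$
with fresh standard normal vectors $g_i'$.

Let $P_{\alpha,\mathbf p}$ be the law of $(y_1,\dots,y_{N+1})$. Put $m=\mathbb E\xi_0$ and $v_h=\operatorname{Cov}(\xi_0,\xi_h)$. The variable $\xi_i$ depends only on the marks at $i-3,\dots,i$, so $v_h=0$ for $h\ge4$. Primes will denote the same quantities for $\mathbf p'$.

**Lemma C.2 (Matching).** *Let $(U,j)$ be $(1,1)$ or $(J,2)$. For every sufficiently small $p>0$, there are $\mathbf p,\mathbf p'\in[0,2p]^5$ and $\theta<1$ with $1-\theta\asymp p$ such that*
$$m=\theta m',\qquad\text{and, if }j=2,\quad v_h=\theta^2v_h'\ \text{ for all }h.\tag{10}$$

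*Proof.* For $j=1$, take $\mathbf p=(p,0,0,0,0)$, $\mathbf p'=0$ and $\theta=(1-p)^3$.

For $j=2$, consider $\Phi(\mathbf p)=(m,v_0/m^2,\dots,v_3/m^2)$. The quantities $m,v_h$ are polynomials in $\mathbf p$, so $\Phi$ is smooth near $0\in\mathbb R^5$. For a word $(\omega_i)$, put $n_i=1-\omega_i$, extended by zero. The corresponding partial derivative of $\Phi$ at zero has first entry $-\sum_in_i$ and remaining entries $\sum_in_in_{i+h}$:

| Word | Derivative |
|---|---|
| $(0,0,0)$ | $r_1=(-3,3,2,1,0)$ |
| $(0,1,0)$ | $r_2=(-2,2,0,1,0)$ |
| $(0,-1,0)$ | $r_3=(-4,6,4,1,0)$ |
| $(0,0,1,0)$ | $r_4=(-3,3,1,1,1)$ |
| $(0,0,0,0)$ | $r_5=(-4,4,3,2,1)$ |

We have $r_2+r_3-2r_1=2e_2$ and $r_5-r_4-r_1+r_2=e_4$. Then $r_2,r_1,r_4$ successively yield $e_1,e_3,e_5$. So the derivative is invertible, and $\Phi$ has a Lipschitz local inverse.

Take $\mathbf p=(p,\dots,p)$ and $\mathbf p'=\Phi^{-1}(\Phi(\mathbf p)+cpe_1)$, with $c$ small enough that $\mathbf p'\in[0,2p]^5$. Then $\theta=m/(m+cp)$ satisfies (10). ∎

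**Lemma C.3 (Indistinguishability).** *For the parameters of Lemma C.2,*
$$\mathrm{TV}(P_{\alpha,\mathbf p},P_{\theta\alpha,\mathbf p'})\le C\sqrt N\,p\,\alpha^{j+1}.$$

*Proof.* **1. Reduction to a bounded window.** Let $q_t$ be the conditional density of $y_t$, under $P_{\alpha,\mathbf p}$, given the previous six tokens. If $t\le7$, condition on all of $y_1,\dots,y_{t-1}$. Let $Q$ be the law with density $\prod_tq_t$. By Pinsker's inequality, it suffices to show that each of the two laws $P^*$ satisfies
$$\mathrm{KL}(P^*\|Q)\lesssim Np^2\alpha^{2j+2}.\tag{11}$$

Apply the chain rule. The term $t=1$ is zero. For $t>7$, put $s=t-7$ and reveal all marks at positions at most $s$, together with all $x_i,y_i$ for $i\le s$. By convexity, this can only increase the $t$-th term.

Given this information, the law of $y_{s+1},\dots,y_t$ depends only on $x_s$, $y_s$ and the marks at $s-2,s-1,s$. Let $V=(x_s,y_s,y_{s+1},\dots,y_t)$, omitting the duplicate $x_s$ if $s$ is uncovered. For $t\le7$, reveal nothing and let $V=(y_1,\dots,y_t)$.

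Every conditional density to be compared, including $q_t$, now has the same form. It is the density $f(a,\mathbf p)$ of the last component, given the others, in a finite mixture of centered Gaussian vectors of bounded dimension. Here $a$ is the coefficient in (7). The mixture is over the unrevealed marks. Its weights are polynomials in $\mathbf p$, and its covariance matrices are polynomials in $a$ that equal $I$ at $a=0$.

**2. Expansion in $a$.** Fix all the marks. If $t$ is covered, or if both $t-1$ and $t$ are uncovered, the conditional law of $y_t$ is exactly $\mathcal N(a\xi_tUy_{t-1},(1-a^2\xi_t^2)I)$.

In the remaining case, $\xi_t=0$, and both $t-1$ and $t-2$ are covered, because each mark covers at least two positions. Any observed earlier state of the original chain is then at least three steps back. So the same formula holds up to $O(a^3)$. In all cases, the conditional density is
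$$\varphi(y_t)\bigl[1+a\xi_tG_t+a^2\xi_t^2G_t^{(2)}+O(a^3)\bigr].$$
Here $\varphi$ is the standard normal density, $G_i=y_i^\top Uy_{i-1}$, and $G_t^{(2)}$ is a fixed polynomial in $(y_{t-1},y_t)$.

The density of the conditioning variables, relative to the standard normal, is
$$1+a\Bigl(\sum_{i<t}\xi_iG_i+G^{\partial}\Bigr)+O(a^2).$$
The sum runs over the edges between the conditioning tokens. The term $G^\partial$ occurs only when $x_s$ is a separate component. It links $x_s$ to $y_{s+1}$ and depends only on marks up to $s+1$.

Given the revealed marks, $\xi_t$ is independent of $G^\partial$ and of $\xi_i$ for $i\le t-4$. The variables $\xi_{t-3},\dots,\xi_t$ depend only on marks after $s$. Bayes' formula therefore gives
$$\frac{f(a,\mathbf p)}{\varphi(y_t)}=1+amG_t+a^2(v_0+m^2)G^{(2)}_t+a^2G_t\sum_{h=1}^3v_hG_{t-h}+O(a^3),\tag{12}$$
with terms $G_i$, $i\le1$, omitted.

Formula (12) is the same with and without the revealed information. By (10), the Taylor polynomials of $\log f$ of degree $j$ in $a$ take the same value at $(\alpha,\mathbf p)$ and at $(\theta\alpha,\mathbf p')$.

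**3. The remainders.** For $a\le\alpha_0$, each Gaussian density ratio in the mixtures lies between $\exp(\pm C\alpha_0(1+\|V\|^2))$. Its first three derivatives in $a$ are bounded by a polynomial in $\|V\|$ times the ratio itself. Hence all derivatives of $\log f$ of order at most three in $a$, and at most one in $\mathbf p$, are bounded by
$$\Psi=C(1+\|V\|)^C\exp(C\alpha_0\|V\|^2).$$

Let $E(a,\mathbf p)$ be the remainder of $\log f$ after its Taylor polynomial of degree $j$. At $\mathbf p=0$, positions $t-1$ and $t$ are uncovered, whatever the revealed marks are. So $f(a,0)$ is the transition density of (7), and $E(a,0)=E_0(a)$ is common to all the versions of $f$. Taylor's formula gives, for $a\le\alpha$ and $\mathbf p^*\in\{\mathbf p,\mathbf p'\}$,
$$|E(a,\mathbf p^*)-E_0(a)|\lesssim p\alpha^{j+1}\Psi,\qquad|E_0(\alpha)-E_0(\theta\alpha)|\lesssim(1-\theta)\alpha^{j+1}\Psi.$$

Let $\Delta_t$ be the log ratio of the conditional density under $P^*$ to $q_t$. The Taylor polynomials cancel, so $|\Delta_t|\lesssim p\alpha^{j+1}\Psi$. We also have $|\Delta_t|\le C\alpha_0(1+\|V\|^2)$. Since $\mathbb Ee^{-\Delta_t}=1$,
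$$\mathbb E\Delta_t=\mathbb E[\Delta_t+e^{-\Delta_t}-1]\le\mathbb E[\Delta_t^2e^{|\Delta_t|}]\lesssim p^2\alpha^{2j+2}.$$
The last step holds for small $\alpha_0$, because $V$ is a mixture of Gaussians with covariance at most $2I$. Summing over $t$ proves (11). ∎

**Lemma C.4 (Realization by permutations).** *Let $1\le k\le N$ and $\mathbf p\in[0,2p]^5$. There is a random $\pi\in\mathcal S_{N,k}$, independent of the trajectory (7), whose prompt law is within $C(\alpha+pN/k)$ of $P_{\alpha,\mathbf p}$ in TV.*

*Proof.* Draw the marks. Each position is covered with probability at most $30p$. By Markov's inequality, outside an event of probability $CpN/k$, positions $1$ and $N+1$ are uncovered and at most $k$ positions of $[N]$ are covered. On the exceptional event, take $\pi$ to be the identity.

Otherwise, divide the pieces in $[N]$ into six classes by their length and their first position modulo three. Pieces in one class are nonadjacent. Permute the blocks uniformly within each class, and then reverse each block that lands on a piece with internal sign $-1$. Only covered positions move.

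If each shuffle is replaced by resampling, the result is the ideal sequence. Operations on different classes commute. By Lemma C.1 and data processing, each of the six replacements changes the law by at most $C\alpha$. ∎

### C.2 Proofs for main theorems

*Proof of Theorem 3.2.* First compare the scalar systems $\alpha=cN^{-1/2}$ and $\alpha=0$, with no permutation. Their KL divergence is $-\frac N2\log(1-\alpha^2)$, which is small when $c$ is small. So (8) gives the term $N^{-1/2}$. This proves the theorem for $k\le\sqrt N$.

For $k>\sqrt N$, let $(U,j)$ be $(1,1)$ or $(J,2)$, and set
$$p=c_1\frac kN,\qquad\alpha=c_2\Bigl(\frac{\sqrt N}k\Bigr)^{1/(j+1)}.$$
Take $\theta,\mathbf p,\mathbf p'$ from Lemma C.2. By Lemmas C.3 and C.4, the systems $\alpha U$ and $\theta\alpha U$ admit random permutations in $\mathcal S_{N,k}$ whose prompt laws are at distance at most
$$C\bigl(\sqrt Np\alpha^{j+1}+\alpha+pN/k\bigr)\le C(c_1+c_2).$$
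This is at most $1/2$ for small $c_1,c_2$. By (8), the minimax error is at least
$$c(1-\theta)\alpha\asymp\frac kN\Bigl(\frac{\sqrt N}k\Bigr)^{1/(j+1)}.$$
For $j=1$, both systems are reversible, and the bound is $k^{1/2}N^{-3/4}$. For $j=2$, which requires $d\ge2$, it is $k^{2/3}N^{-5/6}$. ∎

*Proof of Theorem 3.3.* Compare the scalar systems with coefficients $\alpha$ and $-\alpha$. In each, shuffle the $\lfloor N/2\rfloor$ even positions of $[N]$ uniformly. By Lemma C.1, these tokens can be replaced by independent standard normals at a TV cost of $C\alpha$.

Under both systems, the odd positions form an autoregression with coefficient $\alpha^2$. If $N+1$ is even, the last transition adds at most $C\alpha$ to the distance. For a small constant $\alpha$, the two prompt laws are thus within $1/2$ of each other, and (8) applies. ∎

*Proof of Corollary 3.1.* Let $\mathcal L(f)$ be the worst-case error in Definition 2.2. The identity belongs to $\mathcal S_{N,k}$, so the triangle inequality gives
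$$\mathcal L(f)\le\mathrm{Err}(f)+\mathrm{Sens}_k(f)\le3\mathcal L(f).$$
The claim follows from Theorems 3.1 and 3.2. ∎
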